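# On Vector Scheduling in Time Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In vector scheduling, $d$-dimensional jobs are assigned to identical machines so as to minimize the largest load in any dimension. The best known polynomial time ratio is $O(\ln d/\ln\ln d)$, while the known approximation schemes take time doubly exponential in $d$. We ask which ratios are attainable in between.

We give a randomized algorithm with ratio $\sqrt{\ln d}+O(\ln\ln d)$ whose expected running time is $d^{O(d)}$ times a polynomial. For every fixed rational $\alpha\in(0,1)$, we obtain the ratio $\sqrt{(1-\alpha)\ln d}+O(\ln\ln d)$ in expected time $2^{2^{d^\alpha}}$ times a polynomial. Both ratios are optimal up to the additive $O(\ln\ln d)$ term, unless 3SAT on formulas of size $N$ has a randomized $2^{N^{o(1)}}$ time algorithm. We also show, unconditionally, that the configuration LP has integrality gap $\sqrt{\ln d}\pm O(\ln\ln d)$.

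**Keywords:** Vector scheduling, configuration LP, integrality gap, exponential time approximation, hardness of approximation.

## 1 Introduction

Chekuri and Khanna [7] gave algorithms for vector scheduling at three scales of running time. In polynomial time they obtained the ratio $O(\ln^2 d)$. In time $n^{O(d)}$, which suffices to pack a *single* machine almost optimally, they obtained $O(\ln d)$. In time doubly exponential in $d$ they obtained $1+\epsilon$.

The first and third scales have since been studied closely. The second appears to have been left alone. Its guarantee has been overtaken by polynomial time algorithms, and we know of no result showing that singly exponential time helps at all. Nor do we know of one that prevents it from giving a constant ratio.

This suggests a question. How much is the ability to pack one machine worth when we must schedule many, and how does the ratio improve as the time grows from singly to doubly exponential?

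The answer to the first part is a ratio of $(1+o(1))\sqrt{\ln d}$. Beyond that, progress is very slow. Raising the time to $2^{2^{d^\alpha}}$ multiplies the ratio by $\sqrt{1-\alpha}$, and under a weak form of the exponential time hypothesis nothing better is possible. In particular, under that hypothesis no constant ratio is attainable for any fixed $\alpha<1$.

### 1.1 Problem Definitions

A job $u$ is a vector $p_u=(p_u^1,\dots,p_u^d)$ of non-negative rationals. For a function $w$ on jobs and a set $A$ of jobs, let $w(A)=\sum_{u\in A}w(u)$. The *height* of $A$ is $\max_j p^j(A)$.

**Definition 1.1 (Vector Scheduling (VS))** *An instance $I$ consists of a set $J$ of $n$ jobs and a number $m$ of machines. A schedule splits $J$ into $m$ parts, and its height is the largest height of a part. We seek a schedule of the least height, denoted $\mathrm{OPT}$.*

**Definition 1.2 (Configuration LP)** *The configuration LP is feasible at height $\lambda$ if there is a probability distribution on sets of height at most $\lambda$ under which each job appears with probability exactly $1/m$. The least such $\lambda$ is denoted $\mathrm{LP}$.*

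A uniformly random machine of an optimal schedule shows that $\mathrm{LP}\le\mathrm{OPT}$. The *integrality gap* of a class of instances is the supremum of $\mathrm{OPT}/\mathrm{LP}$ over the class.

We write $|I|$ for the encoding length, and we may assume that the input has $m\le n$. Throughout, $\alpha$ is a fixed rational and $d$ is sufficiently large in terms of $\alpha$. Our main lower bound uses the following assumption, which is implied by the randomized exponential time hypothesis (ETH).

**Hypothesis H.** *3SAT on formulas of size $N$ has no bounded-error randomized algorithm with running time $2^{N^{o(1)}}$.*

### 1.2 Related Work and Our Results

**Algorithms:** The polynomial time ratio of [7] was improved to $O(\ln d)$ by Meyerson, Roytman and Tagiku [13], and to $O(\ln d/\ln\ln d)$ by Harris and Srinivasan [11] and by Im et al. [12]. To our knowledge, this was also the best ratio known in time $|I|^{\mathrm{poly}(d)}$. Bansal et al. [5] gave a faster approximation scheme, which is still doubly exponential in $d$.

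We obtain the ratio $\sqrt{\ln d}+O(\ln\ln d)$ in singly exponential time (Theorem 1), and then the trade-off described above (Theorem 2). As in the round-and-approximate method of Bansal, Caprara and Sviridenko [4], we sample configurations and treat the missed jobs separately. The main new step is in Theorem 2. There a machine draws jobs from many different configurations, but all of them agree with one hidden configuration on the large entries in the dimensions that are nearly full. Singling out the nearly violated constraints is in the spirit of Beck [6].

**Inapproximability:** Chekuri and Khanna ruled out every constant ratio in polynomial time unless NP = ZPP. Sandeep [15] raised the bound to $(\ln d)^{1-\epsilon}$, assuming that NP has no zero-error quasi-polynomial time algorithms. Neither result restricts algorithms that may spend time exponential in $d$. The doubly exponential lower bounds of [5] do, but they concern ratios below 2.

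We show that, under Hypothesis H, both of our ratios are optimal up to an additive $O(\ln\ln d)$, even for 0-1 vectors (Theorem 3). The reduction combines three known tools:

- a set cover construction in the style of Feige [9], with small frequencies as in Trevisan [16];
- a random lift that removes short cycles, as in Feder and Vardi [8];
- Alon's random covering of a bounded degree graph by independent sets [1].

Sandeep [15] earlier encoded set systems with small intersections as vectors, for vector bin packing. There it suffices that a forbidden set overflows slightly. We need it to overflow by a large factor.

**The Configuration LP:** We show that the integrality gap is $\sqrt{\ln d}\pm O(\ln\ln d)$. On instances with at least $2^{d^\alpha}$ machines, it drops to $\sqrt{(1-\alpha)\ln d}\pm O(\ln\ln d)$ (Theorem 4). The nearest result that we know is an $\Omega(\sqrt{\log n})$ gap, due to Ayyadevara, Bansal and Prabhu [3], for a different problem in which unrelated machines measure load by symmetric norms.

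| Running time | Ratio achieved | Ratio ruled out |
|---|---|---|
| Polynomial | $O(\ln d/\ln\ln d)$ [11, 12] | $(\ln d)^{1-\epsilon}$ [15] |
| $d^{O(d)}\cdot\mathrm{poly}$ | $\sqrt{\ln d}+O(\ln\ln d)$ (Theorem 1) | $\sqrt{\ln d}-O(\ln\ln d)$ (Theorem 3) |
| $2^{2^{d^\alpha}}\cdot\mathrm{poly}$, $0<\alpha<1$ | $\sqrt{(1-\alpha)\ln d}+O(\ln\ln d)$ (Theorem 2) | $\sqrt{(1-\alpha)\ln d}-O(\ln\ln d)$ (Theorem 3) |
| $2^{(1/\epsilon)^{\tilde O(d)}}+\mathrm{poly}$ | $1+\epsilon$ [5] | |

Table 1: Ratio against running time. Our algorithms are randomized, and the last column holds under the assumptions stated above.

### 1.3 Organization

Section 2 contains the two algorithms. Section 3 gives one construction that yields both the hardness result and the integrality gap.

## 2 Algorithms for Vector Scheduling

### 2.1 Rounding the Configuration LP

Let $\lambda_0$ be the larger of the largest entry and $\max_j p^j(J)/m$. Then $\lambda_0\le\mathrm{LP}$, and list scheduling gives $\mathrm{OPT}\le(d+1)\lambda_0$ [7, Lemma 2.4]. We try the $O(d\ln d)$ values $\lambda=\lambda_0(1+1/d)^i$ up to the first that exceeds $(d+1)\lambda_0$, and keep the best schedule found. Fix one value and scale it to 1.

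**Preprocessing Step:** A *configuration* is a set of height at most 1. Put $k=d^2$ and $Q=d^3+d^2$. An instance is *reduced* if it has at most $dm$ jobs, its entries are multiples of $1/Q$ in $[0,1]$, and each configuration has at most $k$ jobs.

**Lemma 2.1** *In polynomial time we can construct a reduced instance $I'$ with $m$ machines and the following properties. If $I$ has $\mathrm{LP}\le1$, so does $I'$, and the same holds for $\mathrm{OPT}$. A schedule of height $z$ for $I'$ gives one of height at most $(1+1/d)z+2$ for $I$.*

**Proof.** As in [7], consider the constraints
$$x_{ui}\ge0,\qquad \sum_i x_{ui}=1,\qquad \sum_u p_u^jx_{ui}\le1 .$$
They are satisfied by $x_{ui}=1/m$. A vertex has at most $n+dm$ positive variables, so it splits at most $dm$ jobs. Assign the unsplit jobs as the vertex does. Then distribute the split jobs whose entries are all at most $1/d$, giving at most $d$ to each machine. These two steps use height at most 2.

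Each remaining job has an entry above $1/d$, so a configuration contains at most $d^2$ of them. Obtain $I'$ by rounding their entries up to multiples of $d^{-3}$ and then dividing by $1+1/d$. Configurations remain configurations. Each job of $I'$ has an entry above $1/(d+1)$, so the configurations of $I'$ also have at most $d^2$ jobs. □

From now on we work with the reduced instance. The separation problem for the dual of its configuration LP is to find a configuration of maximum weight. Dynamic programming over the $(Q+1)^d$ load vectors solves this exactly. Hence, in time $d^{O(d)}\mathrm{poly}(|I|)$, the ellipsoid method [10] either rejects $\lambda$ or finds a feasible distribution $\mathcal D$ supported on polynomially many configurations. In the latter case $p^j(J)\le m$ for every $j$.

**Overview of the Algorithm:** The algorithm has an integer parameter $T\ge6$. Put $\beta=\lceil16T\ln d\rceil$. We may assume $m\ge T$, since otherwise one machine holds all jobs within height $T$.

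Algorithm Two Phase:

1. Reserve $\lceil m/T\rceil$ machines. Draw $Tm$ independent configurations from $\mathcal D$ and spread them evenly over the other machines. Let $R$ be the set of jobs that were missed.
2. For each reserved machine, independently draw a set $H\subseteq R$ of height at most $T+4$, using a sampler specified later.
3. If at most $2m$ jobs are still unassigned, add at most two to each machine. Otherwise start again.

A job that is assigned several times is kept only once. Call the sampler *good for $R$* if all but at most $m$ jobs $u\in R$ satisfy $\Pr[u\in H]\ge\min\{1,\beta/(8m)\}$.

**Lemma 2.2** *Any schedule returned by Two Phase has height at most $T+6$. If the sampler is good for $R$, then Step 3 succeeds with probability at least $1/2$.*

**Proof.** At most $2m/T$ machines are reserved. Each other machine therefore receives at most $\lceil T^2/(T-2)\rceil\le T+3$ configurations, and the height bound follows.

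Apart from the $m$ exceptions, a job of $R$ is missed in Step 2 with probability at most $e^{-\beta/(8T)}\le d^{-2}$. The expected number of such missed jobs is at most $m/d$, and Markov's inequality applies. □

Each job lies in $R$ with probability at most $e^{-T}$, but these events are dependent. The next lemma supplies the tail bound that we need. Write $x_+=\max\{x,0\}$.

**Lemma 2.3** *Let $w\ge0$ satisfy $w(C)\le1$ for every configuration $C$. For every integer $r\ge1$,*
$$\mathbf E\big[(w(R)-r)_+^r\big]\le\big(e^{-T}w(J)\big)^r .$$

**Proof.** Let $f(x)=(x-r)_+^r$. If $y=x-r>0$, then
$$\frac{f(x-1)}{f(x)}=(1-1/y)_+^r\le e^{-r/y}\le\frac{y}{y+r}=1-\frac rx .$$
Hence $x\,(f(x)-f(x-1))\ge rf(x)$ for all $x\ge0$.

Suppose that the jobs missed so far have weight $x$, and that the next configuration covers weight $Y$ of them. Then $0\le Y\le1$ and $\mathbf E[Y]=x/m$. By convexity,
$$\mathbf E[f(x-Y)]\le f(x)-\frac xm\big(f(x)-f(x-1)\big)\le e^{-r/m}f(x).$$
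Apply this $Tm$ times and use $f(w(J))\le w(J)^r$. □

### 2.2 Singly Exponential Time

Set $T=\lceil\sqrt{\ln d}+3\ln\ln d\rceil$ and $\rho=\min\{1,\beta/m\}$. The sampler forms a set $H_0$ by taking each job independently with probability $\rho$. It returns $H=H_0\cap R$ if this set has height at most $T+2$, and the empty set otherwise.

**Lemma 2.4** *With probability at least $1/2$ over $R$, this sampler is good for $R$.*

**Proof.** Fix a dimension $j$. The load $X=p^j(H_0)$ is a sum of independent variables in $[0,1]$ with total mean at most $\beta$. Treating each summand separately gives $\mathbf E[Xg(X)]\le\beta\,\mathbf E[g(X+1)]$ for every non-negative non-decreasing $g$. It follows that
$$\mathbf E[(X+a)^r]\le(\beta+a)\,\mathbf E[(X+a+1)^{r-1}]\qquad(a\ge0),$$
and so $\mathbf E[X^T]\le(\beta+T)^T$.

Condition on $H_0$, and apply Lemma 2.3 with $r=T$ to the function that equals $p^j$ on $H_0$ and 0 elsewhere. Since $\beta+T\le\ln^2d$,
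$$\Pr[p^j(H_0\cap R)>T+1]\le e^{-T^2}(\beta+T)^T\le e^{-T(T-2\ln\ln d)}\le\frac1{4d}.$$
Thus $H_0\cap R$ has height above $T+1$ with probability at most $1/4$. With probability at least $1/2$ over $R$, the conditional probability of this event is at most $1/2$. Fix such an $R$.

If $\rho=1$, then $H=R$ always. Otherwise let $u\in R$. It belongs to $H$ whenever $u\in H_0$ and $(H_0\cap R)\setminus\{u\}$ has height at most $T+1$. These two events are independent, so $\Pr[u\in H]\ge\beta/(2m)$. □

**Theorem 1** *There is a randomized algorithm for VS that runs in expected time $d^{O(d)}\mathrm{poly}(|I|)$ and always returns a schedule of height at most $(\sqrt{\ln d}+O(\ln\ln d))\cdot\mathrm{LP}$.*

**Proof.** By Lemmas 2.2 and 2.4, each pass of Two Phase succeeds with probability at least $1/4$. One of the values $\lambda$ lies between $\mathrm{LP}$ and $(1+1/d)\mathrm{LP}$. For that value, Lemmas 2.1 and 2.2 give height at most $(T+O(1))\,\mathrm{LP}$. □

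### 2.3 Trading Time for Ratio

Fix $\alpha\in(0,1)$. The sampler above fails as soon as one dimension overflows. We now allow about $d^\alpha$ dimensions to become full, and prevent them from growing much further. This works when there are many machines. When there are few, exhaustive search is affordable. Set
$$s=\lceil d^\alpha/\ln^3d\rceil,\qquad L=\lceil\ln d\rceil,\qquad T=\big\lceil\sqrt{\ln(d/s)}+4\ln\ln d\big\rceil .$$
Thus $T=\sqrt{(1-\alpha)\ln d}+O(\ln\ln d)$.

**Traces and States:** Write $p_u=a_u+b_u$, where $a_u$ keeps the entries larger than $1/L$ and $b_u$ keeps the rest. List each configuration $C$ in a fixed order as $C_1,\dots,C_k$, padding with a dummy zero job that is not in $J$.

The *trace* of $C$ in dimension $j$ is the sequence $(a^j_{C_1},\dots,a^j_{C_k})$. It has fewer than $L$ non-zero terms, so there are at most $(kQ+1)^L$ traces. A *state* $\sigma$ is a set of at most $s$ dimensions together with a trace for each. We identify $\sigma$ with the event that $C\sim\mathcal D$ has these traces. The number of states is at most
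$$Z=\big(1+d(kQ+1)^L\big)^s=2^{o(d^\alpha)} .$$

If $m<Z^2$, the reduced instance has $n=2^{o(d^\alpha)}$ jobs. We then solve it exactly in time $3^n\mathrm{poly}(|I|)$ by dynamic programming over subsets. From now on assume $m\ge Z^2$. Note that $Z$ exceeds every fixed power of $d$.

Call $\sigma$ *common* if $\Pr[\sigma]\ge1/(8kZ)$. For common $\sigma$ and $u\in J$, define
$$\nu_{\sigma,t}(u)=\Pr[C_t=u\mid\sigma].$$
Since $\Pr[u\in C]=1/m$, each of these numbers is at most $\eta=8kZ/m$.

**Lemma 2.5** *With probability at least $1/2$, the set $R$ satisfies the following for every common $\sigma$, every $t\le k$, and every $g\in\{1,a^1,\dots,a^d,b^1,\dots,b^d\}$:*
$$\sum_{u\in R}\nu_{\sigma,t}(u)g(u)\le e^{-T}\Big(e\sum_{u\in J}\nu_{\sigma,t}(u)g(u)+\frac1k\Big).\tag{1}$$

**Proof.** The function $w=\nu_{\sigma,t}\,g/(k\eta)$ has $w(C)\le1$ for every configuration $C$. By Lemma 2.3 and Markov's inequality,
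$$\Pr[w(R)>r+e^{1-T}w(J)]\le e^{-r}.$$
Take $r=\lceil\ln(2Zk(2d+1))\rceil$ and apply a union bound. After multiplying by $k\eta$, the additive error is $rk\eta\le8rk^2/Z\le e^{-T}/k$. □

**The Sampler:** Draw a hidden configuration $C\sim\mathcal D$. Start with an empty multiset $H$ and an empty set $F$ of full dimensions. For $t=1,\dots,k$, perform the following round.

(a) Let $\sigma$ be the state formed by the traces of $C$ on $F$. Stop if $\sigma$ is not common, or if $\sum_{\tau<t}y^j_\tau>8L$ for some $j$.

(b) Put $y_t^j=\sum_{u\in J}\nu_{\sigma,t}(u)p_u^j$ for each $j$. Add at most one job to $H$, choosing each $u\in R$ with probability $\beta\nu_{\sigma,t}(u)$.

(c) Add to $F$ every $j$ with $a^j(H)\ge T$. Stop if $|F|>s$, or if $b^j(H)\ge1$ for some $j$.

Whether or not it stops early, the sampler returns the jobs in $H$. When (1) holds, the probabilities in (b) sum to at most $4\beta e^{-T}\le1$. For other $R$, the sampler simply stops if they sum to more than 1. Given $\mathcal D$, it runs in polynomial time.

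**Lemma 2.6** *The height of $H$ is always at most $T+4$.*

**Proof.** Up to and including the round in which $j$ enters $F$, we have $a^j(H)<T+1$. A job $u$ chosen in a later round $t$ occupies position $t$ in a configuration that has the same trace as $C$ in dimension $j$. Hence $a_u^j=a^j_{C_t}$, and all later rounds together add at most $a^j(C)\le1$. Finally, the stopping rule gives $b^j(H)<1+1/L\le2$. □

For the next three lemmas, fix an $R$ that satisfies (1). Let $\mathcal G_t$ be the history through part (a) of round $t$. It consists of the states seen and the jobs chosen, but does not include $C$ itself. Let $\chi_t$ indicate that part (b) of round $t$ is executed, and set $y_t^j=0$ when $\chi_t=0$. Both $\chi_t$ and $y_t^j$ are determined by $\mathcal G_t$.

Each state extends the previous ones, and the choices in (b) depend on $C$ only through the states. So a history ending in state $\sigma$ has the same probability for every $C$ that agrees with $\sigma$, and probability zero for every other $C$. Therefore
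$$\text{given }\mathcal G_t\text{ with }\chi_t=1,\text{ the law of }C\text{ is }\mathcal D\text{ conditioned on the current state.}\tag{2}$$

**Lemma 2.7** *The sampler stops in part (a) with probability at most $1/(4k)$.*

**Proof.** The probability that $C$ agrees with any state that is not common is at most $Z/(8kZ)=1/(8k)$.

Fix $j$, and let $Y=\sum_ty_t^j$. By (2), $y_t^j=\mathbf E[\chi_t\,p^j_{C_t}\mid\mathcal G_t]$. Since $p^j(C)\le1$, we get $\mathbf E[\sum_{t\ge\tau}y_t^j\mid\mathcal G_\tau]\le1$ for every $\tau$. Now
$$Y^r\le r!\sum_{t_1\le\dots\le t_r}y^j_{t_1}\cdots y^j_{t_r}.$$
Conditioning on $\mathcal G_{t_{r-1}}$ removes the sum over $t_r$, and repeating this gives $\mathbf E[Y^r]\le r!$. Thus $\mathbf E[e^{Y/2}]\le2$ and $\Pr[Y>8L]\le2d^{-4}$. Summed over $j$, this is at most $1/(8k)$. □

**Lemma 2.8** *Conditioned on any value of $C$, the sampler stops in part (c) with probability at most $1/2$.*

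**Proof.** We use a standard form of the Chernoff bound. Suppose that $X_1,X_2,\dots\in[0,1]$, and that their conditional means given the past always sum to at most $\mu<1$. Then
$$\Pr\Big[\sum_tX_t\ge z\Big]\le e\mu^z .$$
Indeed, $\theta^{X_t}\le1+(\theta-1)X_t$ for $\theta=1/\mu$, and so $\mathbf E[\theta^{\sum_t X_t}]\le e^{(\theta-1)\mu}\le e$.

Since $y_t^j\le1$, the rule in (a) ensures that $\sum_ty_t^j\le8L+1$. By (1), the conditional means of the increments of $a^j(H)$ therefore sum to at most
$$\beta e^{-T}\big(e(8L+1)+1\big)\le e^{-T}\ln^3d=:\mu .$$
The same holds for $b^j(H)$. Our choice of $T$ gives
$$\mu^T=e^{-T(T-3\ln\ln d)}\le\frac{s}{12d}\qquad\text{and}\qquad L\mu\le e^{-2}.$$

It follows that the final set $F$ has expected size at most $ed\mu^T\le s/4$, so $\Pr[|F|>s]\le1/4$. The increments of $L\,b^j(H)$ also lie in $[0,1]$, so $\Pr[b^j(H)\ge1]\le e(L\mu)^L\le e/d^2$. The total probability is at most $1/4+e/d\le1/2$. □

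**Lemma 2.9** *The sampler is good for $R$.*

**Proof.** Let $\xi_u$ be the probability that $u\in C$ and the sampler stops in part (a). Since $|C|\le k$, Lemma 2.7 gives $\sum_u\xi_u\le1/4$. So at most $m$ jobs have $\xi_u>1/(4m)$.

Let $u$ be any other job of $R$, and let $N_u$ be its multiplicity in $H$. By (2) and Lemma 2.8,
$$\mathbf E[N_u]=\beta\sum_t\Pr[\chi_t=1,\ C_t=u]\ge\beta\Pr[u\in C,\text{ no stop}]\ge\beta\Big(\frac1{2m}-\xi_u\Big)\ge\frac{\beta}{4m}.$$
After $u$ is first chosen, the expected number of further copies is at most $k\beta\eta\le1$. Hence $\Pr[N_u\ge1]\ge\mathbf E[N_u]/2\ge\beta/(8m)$. □

**Theorem 2** *For every fixed rational $\alpha\in(0,1)$, there is a randomized algorithm for VS that runs in expected time $2^{2^{d^\alpha}}\mathrm{poly}(|I|)$ and always achieves the ratio $\sqrt{(1-\alpha)\ln d}+O(\ln\ln d)$. If $m\ge2^{d^\alpha}$, the ratio holds with respect to $\mathrm{LP}$ and the expected time is $d^{O(d)}\mathrm{poly}(|I|)$.*

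**Proof.** If $m<Z^2$, consider a value $\lambda$ between $\mathrm{OPT}$ and $(1+1/d)\mathrm{OPT}$. By Lemma 2.1, the exact solution of the reduced instance gives a constant ratio, and it is found within the stated time.

Now suppose that $m\ge Z^2$, which includes the case $m\ge2^{d^\alpha}$. By Lemmas 2.5, 2.6 and 2.9, the sampler meets the height bound and is good with probability at least $1/2$. The proof of Theorem 1 then applies with the present value of $T$. □

## 3 Inapproximability Results

### 3.1 From Set Systems to Vectors

We construct instances with a distinguished family of configurations, called *groups*. Any set of height at most $h$ will be almost covered by $h$ groups. A lower bound for set cover then becomes a lower bound for VS.

Fix an integer $h\ge2$, and put
$$q=h+2,\qquad\gamma=\frac{e^{-q}}{2(h+1)},\qquad K=\lceil16h/\gamma\rceil .$$
In the following definition, $\mathcal S$ stands for the sets of a set cover instance, and $X$ lists the sets that contain a random element.

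**Definition 3.1** *A* base system *with positive integer parameters $(m_0,D)$ is a finite set $\mathcal S$ with $|\mathcal S|\ge m_0$, together with a random subset $X\subseteq\mathcal S$. We require that $|X|\le D$ always, and that $\Pr[S\in X]\le D/|\mathcal S|$ for every $S\in\mathcal S$.*

*The system is* resistant *if the following holds whenever $x\in[0,1]^{\mathcal S}$ and $\sum_Sx_S\le hm_0$. If $A$ contains each $S$ independently with probability $x_S$, and is independent of $X$, then $\Pr[A\cap X=\emptyset]\ge\gamma$.*

Given a base system, choose an integer $M\ge(KD|\mathcal S|)^{2h+2}$ and set
$$W=|\mathcal S|M,\qquad n=KW,\qquad m=m_0M,\qquad\Delta=6KD^2 .$$
Let $d$ be any integer with
$$d\ge(e\Delta)^{h+1}(h+2)\ln n.\tag{3}$$
We build an instance with $m$ machines in three steps.

1. There are $W$ groups, indexed by $\mathcal S\times\{1,\dots,M\}$. Each of $n$ jobs independently draws a set $X$. For each $S\in X$, it joins one group $(S,i)$, with $i$ uniform and independent.
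2. Delete every job that lies in a group of more than $6KD$ jobs. Also delete every job that lies on a cycle with at most $2h+1$ jobs in the job–group incidence graph. Call two surviving jobs *adjacent* if they share a group. Each has fewer than $\Delta$ neighbors.
3. Independently for each of the $d$ dimensions, mark each surviving job with probability $1/\Delta$. A job has entry 1 if it is marked and none of its neighbors is marked. Otherwise it has entry 0.

The surviving jobs of any group always form a configuration.

**Lemma 3.1** *If the base system is resistant, then with probability at least $3/4$ every family of at most $hm$ groups misses more than $hm$ surviving jobs.*

**Proof.** Fix such a family, and let $x_S$ be the fraction of the groups $(S,i)$ that belong to it. Then $\sum_Sx_S\le hm_0$. Each job is missed independently, with probability $\mathbf E\prod_{S\in X}(1-x_S)\ge\gamma$. By the Chernoff bound, at least $\gamma n/2\ge8hW$ jobs are missed, except with probability $e^{-\gamma n/8}\le e^{-2W}$. There are at most $2^W$ families.

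It remains to count the deleted jobs. Given that a job lies in a group, the number of other jobs in that group is binomial with mean at most $nD/W=KD$. It reaches $6KD$ with probability at most $2^{-6KD}$. So large groups cause at most $nD2^{-6KD}\le W/64$ deletions in expectation.

Next fix a cyclic sequence of $t\ge2$ distinct jobs, together with their sets $X$. There are at most $D^t$ ways to choose a shared member of $\mathcal S$ for each consecutive pair. On a cycle, successive choices differ, because a job joins only one group for each $S$. The $t$ required coincidences of indices are thus independent, and all occur with probability $M^{-t}$. The expected number of jobs on short cycles is therefore at most
$$\sum_{t=2}^{2h+1}(nD/M)^t=\sum_{t=2}^{2h+1}(KD|\mathcal S|)^t\le M/8\le W/8 .$$

By Markov's inequality, more than $W$ jobs are deleted with probability at most $9/64$. The total failure probability is at most $9/64+(2/e^2)^W\le1/4$. Otherwise every family misses at least $8hW-W>hm$ surviving jobs. □

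**Lemma 3.2** *With probability at least $1-1/n$, every set of $h+1$ pairwise non-adjacent jobs has height $h+1$.*

**Proof.** In a given dimension, all $h+1$ jobs have entry 1 with probability at least
$$\Delta^{-(h+1)}(1-1/\Delta)^{(h+1)(\Delta-1)}\ge(e\Delta)^{-(h+1)}.$$
By (3), the probability that this happens in no dimension is at most $n^{-(h+2)}$. There are at most $n^{h+1}$ such sets. □

**Lemma 3.3** *Let $B$ be a set of surviving jobs, no $h+1$ of which are pairwise non-adjacent. Then at most $h$ groups suffice to cover all but at most $h$ jobs of $B$.*

**Proof.** We first show that the incidence graph between $B$ and the groups is a forest. Otherwise take a shortest cycle, with jobs $z_1,\dots,z_t$. Step 2 ensures that $t\ge2h+2$. If two non-consecutive jobs shared a group, then that group and an arc of the cycle avoiding it would form a shorter cycle. So $z_1,z_3,\dots,z_{2h+1}$ are pairwise non-adjacent, a contradiction.

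At most $h$ jobs of $B$ lie in no group. Set them aside, and root each remaining tree at a group. Repeatedly pick a deepest uncovered job $z$ and take its parent group. Any other job adjacent to $z$ either lies in that group, or is deeper than $z$ and so is already covered. The picked jobs are therefore pairwise non-adjacent, and at most $h$ groups are taken. □

**Corollary 1** *If the base system is resistant, then $\mathrm{OPT}\ge h+1$ with probability at least $2/3$.*

**Proof.** With this probability, the conclusions of Lemmas 3.1 and 3.2 both hold. In a schedule of height at most $h$, Lemma 3.3 would then apply to every machine. So at most $hm$ groups would cover all but at most $hm$ jobs, contrary to Lemma 3.1. Heights are integers, and the claim follows. □

**Choice of Parameters:** In both applications $D=h^{O(1)}$, so $\ln(e\Delta)=h+O(\ln h)$. Thus, for an absolute constant $c_1$, condition (3) follows from
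$$h^2+c_1h\ln h+\ln\ln n\le\ln d .$$
For $\alpha\in[0,1)$, let $\Lambda=\sqrt{(1-\alpha)\ln d}$ and $c=c_1+1$, and choose
$$h=\lceil\Lambda-c\ln\ln d\rceil.\tag{4}$$
Then
$$h^2+c_1h\ln h\le\Lambda(h+c_1\ln\ln d)\le\Lambda^2-\Lambda(\ln\ln d-1).$$
Consequently (3) holds for all large $d$, provided that $\ln n=O(d^\alpha\ln^3d)$.

### 3.2 Hardness of Vector Scheduling

**Theorem 3** *Assume Hypothesis H, and fix a rational $\alpha\in[0,1)$. No algorithm for VS, even a randomized one, runs in time $|I|^{\mathrm{poly}(d)\cdot2^{d^\alpha}}$ and achieves the ratio $\sqrt{(1-\alpha)\ln d}-c\ln\ln d$ for all large $d$. Here $c$ is an absolute constant, and the statement holds even for 0-1 vectors.*

The case $\alpha=0$ covers all running times of the form $|I|^{\mathrm{poly}(d)}$.

We reduce from Label Cover. An instance is a bipartite graph on $U\cup V$, with alphabets $\Sigma_U,\Sigma_V$ and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge $e$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The following is a standard consequence of the PCP theorem [2] and parallel repetition [14]; see [9] or [15, Theorem 2.7].

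**Proposition 1** *Given $\delta\in(0,1/2)$ and a 3SAT formula of size $N$, one can construct in time $N^{O(\log(1/\delta))}$ a biregular Label Cover instance with alphabets of size $\delta^{-O(1)}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\delta$ fraction of the edges.*

Take $\delta=q^{-7}$, and put
$$\mathcal S=U\times\Sigma_U,\qquad m_0=|U|,\qquad D=q|\Sigma_U|=h^{O(1)}.$$
To draw $X$, choose a uniform $v\in V$, independent uniform edges $e_i=(u_i,v)$ at $v$ for $i=1,\dots,q$, and a uniform function $\phi:\Sigma_V\to\{1,\dots,q\}$. Let
$$X=\{(u_i,a):1\le i\le q,\ \phi(\pi_{e_i}(a))=i\}.$$
Each $u_i$ is uniform in $U$, so $\Pr[S\in X]\le q/|U|=D/|\mathcal S|$. Hence this is a base system.

**Lemma 3.4** *If the formula is satisfiable, the resulting VS instance always has $\mathrm{OPT}\le1$.*

**Proof.** Let the labeling $\ell$ satisfy every edge. For $i=\phi(\ell(v))$, the set $X$ contains $(u_i,\ell(u_i))$. So the $m$ groups that come from the pairs $(u,\ell(u))$ cover all jobs, and each of them is a configuration. □

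**Lemma 3.5** *If the formula is unsatisfiable, the base system is resistant.*

**Proof.** Let $A$ be as in Definition 3.1. Put $A_u=\{a:(u,a)\in A\}$ and $Y=\sum_i|A_{u_i}|$. Then $\mathbf E[Y]\le qh$. So with probability at least $1/(h+1)$ we have $Y\le q(h+1)=q(q-1)$.

Say that two indices $i\ne j$ *clash* if $\pi_{e_i}(A_{u_i})$ and $\pi_{e_j}(A_{u_j})$ intersect. Consider the following random labeling. Label each $u$ by a uniform member of $A_u$. Label each $v$ by choosing a uniform edge $(u',v)$ and projecting a fresh uniform member of $A_{u'}$. Use an arbitrary label when a list is empty.

A uniform edge, together with the edge chosen by its endpoint in $V$, is distributed as $(e_1,e_2)$. If the two clash and both lists have size at most $q^2$, the first edge is satisfied with probability at least $q^{-4}$. This situation therefore has probability at most $q^4\delta$. Summing over pairs, the probability that $Y\le q(q-1)$ and some pair clashes is at most $q^6\delta/2\le1/(2(h+1))$.

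So with probability at least $1/(2(h+1))$, we have $Y\le q(q-1)$ and no clash. This event does not involve $\phi$. When it occurs, the requirement $A\cap X=\emptyset$ forbids one value of $\phi$ at each of at most $Y$ distinct labels. It is thus met with probability at least $(1-1/q)^{q(q-1)}\ge e^{-q}$. □

**Proof of Theorem 3.** Given a formula of size $N$, choose $d$ with $d^\alpha\ln^2d=\Theta(\ln N)$. Define $h$ by (4), and take $M=(KD|\mathcal S|)^{2h+2}$. Since $|\mathcal S|=N^{O(\ln h)}$ and $K=e^{O(h)}$,
$$\ln n=O(h^2\ln N)=O(d^\alpha\ln^3d).$$
Thus (3) holds. Both $|I|$ and the time to construct $I$ are at most $2^{\mathrm{polylog}\,N}$.

Suppose that an algorithm as in the statement exists, with success probability at least $2/3$. Run it on $I$, and accept if it returns a schedule of height at most $h$. By Lemma 3.4, a satisfiable formula is accepted with probability at least $2/3$. By Lemma 3.5 and Corollary 1, an unsatisfiable formula is accepted with probability at most $1/3$.

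Finally, $d^\alpha+\ln d=o(\ln N)$, so $\mathrm{poly}(d)\cdot2^{d^\alpha}=N^{o(1)}$. The total running time is $2^{N^{o(1)}}$, contrary to Hypothesis H. □

### 3.3 The Integrality Gap

**Theorem 4** *Fix a rational $\alpha\in[0,1)$. Over $d$-dimensional instances with $m\ge2^{d^\alpha}$, the integrality gap of the configuration LP is $\sqrt{(1-\alpha)\ln d}\pm O(\ln\ln d)$. In particular, over all $d$-dimensional instances it is $\sqrt{\ln d}\pm O(\ln\ln d)$.*

**Proof.** Theorems 1 and 2 give the upper bounds. For the lower bound, take $|\mathcal S|=D=q^4$ and $m_0=q$, and let $X$ be a uniform subset of size $q^3$.

We check that this system is resistant. With probability at least $1/(h+1)$, the set $A$ has size at most $q(q-1)$. Expose its members one at a time. Given that the earlier ones are outside $X$, the next lies in $X$ with probability at most $q^3/(q^4-q^2)=1/y$, where $y=q-1/q$. So $X$ avoids $A$ with probability at least
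$$(1-1/y)^{q(q-1)}\ge e^{-q(q-1)/(y-1)}=e^{-q-1/(y-1)}\ge e^{-q}/2,$$
as required.

Define $h$ by (4), and take $M=\max\{(KD^2)^{2h+2},\lceil2^{d^\alpha}\rceil\}$. Then $m\ge2^{d^\alpha}$ and $\ln n=O(h^2+d^\alpha)$, so (3) holds. By Corollary 1, some outcome of the construction has $\mathrm{OPT}\ge h+1$.

On the other hand, each job lies in exactly $q^3$ of the $q^4M$ groups. A uniformly random group is thus a configuration that contains each job with probability $1/(qM)=1/m$. Hence $\mathrm{LP}\le1$. □

## 4 Conclusions

Under Hypothesis H, we have determined the best ratio for vector scheduling up to an additive $O(\ln\ln d)$, both in singly exponential time and in time $2^{2^{d^\alpha}}$ for fixed rational $\alpha\in(0,1)$. The same expressions give the integrality gap of the configuration LP, with the number of machines in place of the logarithm of the running time.

The additive term hides the last part of the trade-off. For example, we do not know whether some constant ratio is attainable in time $2^{2^{o(d)}}\mathrm{poly}(|I|)$. Our algorithms also move configurations freely between machines, so they do not apply to unrelated machines.
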